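# The Price of Not Solving the Model: A Tight Tradeoff Between Computation and Experience

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model of a Markov Decision Process (MDP) can be reused for many tasks, provided that the learner spends computation on planning. We determine the rate at which this computation can be exchanged for experience. For $S$ states and polynomially many tasks $N$, we give a learner based on real-time dynamic programming that uses $B$ operations per step and has sample complexity $S+NS/B$, up to logarithms and factors polynomial in the number of actions, the horizon and the inverse accuracy. We then prove that, under the Strong Exponential Time Hypothesis, no learner does polynomially better at any budget $B\le S^{1-\Omega(1)}$. The term $NS/B$ is necessary even when the learner is given the true dynamics and the tasks arrive at random. For $N\le S$, it is necessary even when each task is to reach one goal state. The proof builds the sum-check protocol into a tabular MDP of nearly linear size, so that the optimal actions for the different tasks spell out an error-correcting codeword.

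## 1 Introduction

An agent that has a model of its environment can improve its behavior by computing instead of by acting. This paper asks how much computation that takes. Strehl et al. (2006a) showed that the full planning of $R_{\max}$ can be replaced by one Bellman backup per step without weakening the learning guarantees then known. They also asked what such a saving in computation really costs. For a single task, it costs nothing in the dependence on the number of states $S$, since linear sample complexity is possible with no model at all (Strehl et al., 2006b).

The case for a model is strongest when there are several tasks. Consider an agent that is repeatedly sent to one of $N$ goals in the same environment (Kaelbling, 1993). Learning each goal separately takes about $NS$ steps of experience. With a model and unlimited planning, about $S$ steps suffice. One would like to keep this saving while planning only incrementally.

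We show that this is impossible in general, and we find how much of the saving each budget buys. Let there be $N=S^\nu$ tasks and $B=S^\alpha$ operations per step. Under a standard complexity hypothesis, the optimal sample complexity has the same exponent in $S$ as

$$
S+\frac{NS}{B}\quad\text{if }\alpha<1,\qquad\qquad S\quad\text{if }\alpha\ge 1 .
$$

Three consequences follow.

1. A learner whose work per step does not grow polynomially with $S$ needs, in the worst case, essentially as much experience as one that learns every task from scratch.
2. When any state may be the goal, computation and experience trade one for one along the curve on which their product is $S^2$.
3. When there are sufficiently many tasks, no polynomial amount of training or precomputation removes the need for nearly linear work at decision time.

The lower bound holds for all algorithms, whatever representation they use and however much memory they have.

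## 2 Definitions and Notation

An environment has $S$ states, $A$ actions, a transition function $T$ and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. There are $N$ *tasks*, and task $g$ has rewards $R_g(s,a)\in[0,1]$. A *goal task* gives reward 1 in one state and 0 elsewhere.

We read $\gamma$ as the probability that an episode continues. Let $\bot$ denote termination, and set $P(s'|s,a)=\gamma T(s'|s,a)$ and $P(\bot|s,a)=1-\gamma$. Value functions are zero at $\bot$, and $Pf(s,a)$ is the mean of $f$ under $P(\cdot|s,a)$. The optimal discounted values lie in $[0,H]$ and satisfy

$$
Q_g^*=R_g+PV_g^*,\qquad V_g^*(s)=\max_a Q^*_g(s,a).
$$

The accuracy is $\epsilon\in(0,H]$ and the failure probability is $\delta\in(0,1)$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,N,H,1/\epsilon$ and $1/\delta$. We write $\log$ for the binary logarithm.

## 3 Problem Definition

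The learner knows $S,A,\gamma,\epsilon,\delta$ and can look up any reward $R_g(s,a)$. It does not know $T$. Interaction is an infinite sequence of episodes. Each episode begins with a state and a task, which may be chosen arbitrarily in light of the past and are announced to the learner. At timestep $t$ the learner is in state $s_t$ with task $g_t$. It takes an action $a_t$, receives $R_{g_t}(s_t,a_t)$, and observes $s'_t\sim P(\cdot|s_t,a_t)$. The episode ends if $s'_t=\bot$, and otherwise continues from $s'_t$.

Computation is measured on a randomized word RAM with words of logarithmic length. Rewards and input parameters fit in a word. The *per-step computation* of a learner is the largest number of operations it performs in a timestep.

Our lower bounds apply to a more powerful kind of learner. An *informed learner* also has random access to $T$, given as lists of successors and their probabilities. It may run a preprocessing phase before the first episode.

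## 4 The Budgeted-RTDP Algorithm

The algorithm takes a planning budget $b$, a positive integer. Its other parameters are

$$
\epsilon_1=\frac{\epsilon}{2H},\qquad \epsilon_2=\frac{\epsilon_1}{12H},\qquad K=\Big\lceil\frac{16H^2}{\epsilon_1}\Big\rceil,\qquad Z=\frac{SAH}{\epsilon_2},\qquad L=\Big\lceil 2H\ln\frac{8H}{\epsilon_1}\Big\rceil,
$$

$$
m=\Big\lceil\frac{H^2}{2\epsilon_2^2}\ln\frac{32KS^2A^2(N+1)}{\delta}\Big\rceil,\qquad
J=\Big\lceil\frac{8H}{\epsilon_1}\ln\frac{4(NZ+1)}{\delta}\Big\rceil .
$$

The model holds at most one *stored batch* of $m$ outcomes for each state-action pair. We write $\hat P(\cdot|s,a)$ for its empirical distribution. Initially no batch is stored. The algorithm also keeps:

- an exploration value $U(s,a)\in\{0,1/K,\dots,1\}$, initially 1 and shared by all tasks;
- an action value $Q_g(s,a)$ for each task, initially $H$.

Let $U(s)=\max_aU(s,a)$ and $V_g(s)=\max_aQ_g(s,a)$, both zero at $\bot$. Let $\pi_g$ be greedy for $Q_g$, with a fixed rule for ties. A timestep is an *exploration step* if $U(s_t)>0$ and a *planning step* otherwise.

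### 4.1 Exploration Steps

In state $s$, take an action $a$ that maximizes $U(s,a)$. Append the outcome $s'$ to an *open batch* for $(s,a)$, and record the current value of $U(s')$.

When the open batch has $m$ outcomes, let $\bar u$ be the mean of its recorded values. If $\bar u>U(s,a)+1/K$, *discard* the batch. Otherwise *accept* it: make it the stored batch of $(s,a)$ and set

$$
U(s,a)\leftarrow\max\Big\{0,\frac{\lceil K\bar u\rceil-2}{K}\Big\}.\tag{1}
$$

In either case, the next open batch starts empty.

### 4.2 Planning Steps

Let $g$ be the current task. A pair with a stored batch is *stale* if

$$
Q_g(s,a)\ge R_g(s,a)+\hat PV_g(s,a)+\epsilon_2 .
$$

A *backup* of a stale pair lowers $Q_g(s,a)$ by the largest multiple of $\epsilon_2$ that leaves it at least $R_g(s,a)+\hat PV_g(s,a)$, computed before the change.

A *rollout* starts at $s_t$ and follows $\pi_g$ in the model $\hat P$. It stops at $\bot$, at a pair with no stored batch, at a stale pair, or after $L$ moves. A *test* runs up to $J$ independent rollouts. If one stops at a stale pair, that pair is backed up and the test *fails* at once. Otherwise the test *passes*.

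A planning step runs tests until one passes or $b$ have failed. It then takes the action $\pi_g(s_t)$. The real outcome is not recorded.

Tables are allocated lazily, and maxima over actions are kept in search trees. The per-step computation is therefore $\tilde O(bJLm)=\tilde O(bH^9/\epsilon^3)$.

### 4.3 Related Algorithms

The planning step applies RTDP (Barto et al., 1995) to a learned model with a threshold on updates, as RTDP-RMAX does (Strehl et al., 2006a). The budget plays the role of the number of planning steps in Dyna (Sutton, 1990). The explicit choice between exploring and exploiting comes from $E^3$ (Kearns & Singh, 2002). The use of fresh batches comes from Delayed Q-learning (Strehl et al., 2006b) and MoRmax (Szita & Szepesvári, 2010).

For one task, Efroni et al. (2019) showed that one-step planning matches the regret bounds of full planning. For $N$ tasks, it is known that the statistical cost need only grow with $\log N$ (Zhang et al., 2020). Chen and Zhang (2026) obtained the minimax rate for returning a good policy for every task. These multi-task results place no limit on computation per step.

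### 4.4 Comparison with Known Lower Bounds

The closest result is due to Papadimitriou and Peng (2023), who build on Abboud et al. (2017). They showed that, under the Strong Exponential Time Hypothesis (SETH), maintaining an approximate optimal value takes nearly linear time per change to an MDP. Chatterjee et al. (2018) proved conditional lower bounds for deciding whether each of many targets can be reached almost surely.

Both reductions turn on a single exceptional query, so they need every answer to be right. A learner is allowed to be wrong. To force a right answer from a learner that may make $M$ mistakes, one must repeat each of the $N$ queries more than $M$ times. That argument yields only $BM\gtrsim S$, which the statistical bound $M\gtrsim S$ already implies. We prove $BM\gtrsim NS$. Computational-statistical gaps are also known under function approximation (Kane et al., 2022), but there the state space is exponentially large.

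We use the sum-check protocol (Lund et al., 1992) and the view of a public-coin verifier as an MDP (Papadimitriou, 1985; Condon, 1989). Polynomial encodings of fine-grained problems appear in Williams (2016). Björklund and Kaski (2016) and Ball et al. (2017, 2018) used such encodings to tolerate errors and to rule out amortization. Chen et al. (2019) used interactive proofs for fine-grained hardness of approximation. The additional difficulty here is that all configurations of the verifier must fit in a state space of nearly linear size. Any polynomial blowup would lose the tight exponent.

## 5 Theoretical Analysis

We first state the result and analyze Budgeted-RTDP. We then develop a general reduction for lower bounds and apply it with two choices of parameters.

### 5.1 Learning Efficiently

We use the sample complexity of exploration of Kakade (2003).

**Definition 1** *Let $\mathcal F_t$ be the history up to and including $s_t$ and $g_t$. Let $V^{\mathcal A_t}$ be the expected reward that learner $\mathcal A$ collects from step $t$ to the end of the episode, given $\mathcal F_t$. Step $t$ is a **mistake** if $V^{\mathcal A_t}<V^*_{g_t}(s_t)-\epsilon$. The learner has **sample complexity** at most $M$ if, however the episodes are started, it makes at most $M$ mistakes with probability at least $1-\delta$.*

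**Definition 2** *Fix $\delta=1/10$ and $\alpha,\beta,\tau\ge0$. A learner has **exponents** $(\alpha,\beta)$ on a class of problems if its per-step computation is at most $S^\alpha p$ and its sample complexity is at most $S^\beta p$, where $p$ is a fixed polynomial in $A,H,1/\epsilon,\log S$ and $\log N$. An informed learner has exponents $(\alpha,\beta,\tau)$ if, in addition, its preprocessing takes time at most $S^\tau p$.*

The Orthogonal Vectors problem asks whether two sets $X,Y\subseteq\{0,1\}^d$ contain a pair $x\in X$, $y\in Y$ with disjoint supports.

**Assumption OV** *For every $\xi>0$ there is a $c$ such that no randomized algorithm with error probability at most $1/3$ solves Orthogonal Vectors with $|X|=|Y|=n$ and $d\le c\log n$ in time $O(n^{2-\xi})$.*

This assumption follows from SETH for randomized algorithms (Impagliazzo et al., 2001; Williams, 2005).

**Theorem 1** *Suppose Assumption OV holds, and let $\nu>0$ and $\alpha\ge0$. On problems with $N\le S^\nu$ tasks, the least $\beta$ for which some learner has exponents $(\alpha,\beta)$ is*

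$$
\beta^*(\alpha,\nu)=\begin{cases}\max\{1,\;1+\nu-\alpha\},&\alpha<1,\\[2pt] 1,&\alpha\ge1.\end{cases}
$$

*For $\nu\le1$, the same is true when only goal tasks are allowed. The upper bounds do not use the assumption.*

### 5.2 Budgeted-RTDP Analysis

The bound on exploration is deterministic.

**Proposition 1** *In every run, at most $4KSA$ batches are begun, so there are at most $4KmSA$ exploration steps. At all times, every pair with a stored batch satisfies*

$$
\hat PU(s,a)\le U(s,a)+2/K.\tag{2}
$$

**Proof:** Suppose an accepted batch changes $U(s,a)$ from $u$ to $u'$. Since $u$ is a positive multiple of $1/K$, Equation 1 gives

$$
u'\le u-1/K,\qquad u'\le\bar u\le u'+2/K .
$$

Hence $U$ never increases, and at most $KSA$ batches are accepted. The current values of $U$ are at most the recorded ones, so $\hat PU(s,a)\le\bar u$. This proves Equation 2.

Stop the run at any finite time, and let $F$ be the number of batches discarded so far. Let $U_t$ be the table at the start of step $t$, and put

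$$
\Sigma=\sum_{\text{exploration steps }t}\big(U_t(s'_t)-U_t(s_t)\big).
$$

First group the terms by batch. Throughout a batch for $(s,a)$, the value $U_t(s_t)=U_t(s,a)$ is constant. A discarded batch contributes more than $m/K$. An accepted batch contributes $m(\bar u-u)\ge-m(u-u')$. The open batch contributes at least $-m$ times the final value of $U(s,a)$. The accepted and open batches of one pair therefore contribute at least $-m$ in total, and

$$
\Sigma\ge mF/K-mSA .
$$

Next group the terms by time. Replacing each $U_t(s'_t)$ by $U_{t+1}(s'_t)$ lowers the sum by at most $S$, because each $U(s)$ falls by at most 1 overall. The modified sum telescopes along each maximal run of exploration steps within an episode. A completed run ends at $\bot$ or at a state with $U=0$, so it contributes at most 0. A run cut off by the stopping time contributes at most 1. Thus $\Sigma\le S+1$.

Since $m\ge2$, the two bounds give $F\le2KSA$. At most $SA$ batches are open, so at most $4KSA$ have been begun. □

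Call step $t$ an *error* if $Q^*_{g_t}(s_t,a_t)<V^*_{g_t}(s_t)-\epsilon_1$.

**Proposition 2** *With probability at least $1-\delta/2$, the number of errors is at most $\zeta=4KmSA+N\lfloor Z/b\rfloor$.*

**Proof:** We first exclude two unlikely events.

For each pair, draw in advance the independent outcomes that its exploration steps will receive, and cut them into batches of size $m$. By Proposition 1, only the first $4KSA$ batches can be used. Apply Hoeffding's inequality to each of these batches with the $N$ functions $V^*_g$ and with $H$ times the indicator of $\bot$. By the union bound and $\epsilon_2\le1/2$, with probability at least $1-\delta/4$ every batch ever stored satisfies

$$
|(\hat P-P)V_g^*(s,a)|\le\epsilon_2\ \text{ for all }g,\qquad \hat P(\bot|s,a)\ge\frac1{2H}.\tag{3}
$$

Action values stay in $[0,H]$, so each task has at most $Z$ backups. Call a test *risky* if, when it begins, a rollout stops at a stale pair with probability more than $\epsilon_1/(8H)$. Given the past, a risky test passes with probability at most $e^{-J\epsilon_1/(8H)}$. At most $NZ$ tests fail. So if any risky test passes, one of the first $\lfloor NZ\rfloor+1$ does, and this has probability at most $\delta/4$.

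Assume from now on that Equation 3 holds and that no risky test passes. We claim that at all times

$$
Q_g\ge Q_g^*-2H\epsilon_2.\tag{4}
$$

This holds initially. If it holds before a backup, the new value is at least

$$
R_g+\hat PV_g^*-2H\epsilon_2\Big(1-\frac1{2H}\Big)\ge Q_g^*-2H\epsilon_2,
$$

so it holds afterwards.

Consider a planning step at state $s$ in which a test passes, and consider one rollout with the tables as they stand during that test. By Equation 3, it makes at most $2H$ moves in expectation. It can stop before $\bot$ in three ways.

- *At a pair with no stored batch.* Such a pair has $U=1$. We have $U(s)=0$, and by Equation 2 each move raises $U$ by at most $2/K$ in expectation. So this has probability at most $4H/K\le\epsilon_1/(4H)$.
- *At a stale pair.* This has probability at most $\epsilon_1/(8H)$, because the test was not risky.
- *After $L$ moves.* This has probability at most $(1-1/(2H))^L\le\epsilon_1/(8H)$.

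Define $e(x)=V_g(x)-Q^*_g(x,\pi_g(x))$ and $e(\bot)=0$. Then $V_g-V^*_g\le e\le H$. If the rollout moves on from $x$, the pair $(x,\pi_g(x))$ is not stale, and Equation 3 gives

$$
e(x)\le2\epsilon_2+\hat P(V_g-V_g^*)(x,\pi_g(x))\le2\epsilon_2+\hat Pe(x,\pi_g(x)).
$$

Iterating along the rollout yields $e(s)\le4H\epsilon_2+\epsilon_1/2$. With Equation 4,

$$
V_g^*(s)-Q_g^*(s,\pi_g(s))\le6H\epsilon_2+\epsilon_1/2=\epsilon_1 .
$$

An error is therefore an exploration step or a planning step with $b$ backups. Each task has at most $\lfloor Z/b\rfloor$ steps of the second kind. □

**Proposition 3** *Budgeted-RTDP has per-step computation $\tilde O(bH^9/\epsilon^3)$ and sample complexity*

$$
\tilde O\left(\frac{SAH^{11}}{\epsilon^4}+\frac{NH^2}{\epsilon}\Big\lfloor\frac{24SAH^3}{\epsilon\,b}\Big\rfloor\right).
$$

**Proof:** We pass from errors to mistakes by the argument of Kakade (2003) and Strehl et al. (2006a). Unroll the Bellman equation from step $t$ until the first error or the end of the episode. Each step before then loses at most $\epsilon_1$, and there are at most $H$ such steps in expectation. Therefore

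$$
V^*_{g_t}(s_t)-V^{\mathcal A_t}\le\epsilon/2+H\Pr(\text{an error occurs in the rest of the episode}\mid\mathcal F_t).
$$

Let $W=\lceil H\ln(4H/\epsilon)\rceil$ and $p=\epsilon/(4H)$. The episode outlasts $W$ steps with probability $\gamma^W\le p$. So if $t$ is a mistake, steps $t,\dots,t+W-1$ contain an error with conditional probability at least $p$.

Let $t_1$ be the first mistake, and let $t_{j+1}$ be the first mistake at or after $t_j+W$. The windows of length $W$ starting at these times are disjoint. Put $j_0=\lceil(2\zeta+2+8\ln(2/\delta))/p\rceil$. By the Chernoff bound for adapted indicators, the probability that $t_{j_0}$ is finite and at most $\zeta$ of the first $j_0$ windows contain errors is at most $\delta/2$. With Proposition 2, there are at most $j_0W$ mistakes with probability at least $1-\delta$. Substituting the parameters gives the bound. □

### 5.3 General Framework for Lower Bounds

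We turn an instance $X,Y\subseteq\{0,1\}^d$ of Orthogonal Vectors into a polynomial, and the polynomial into an MDP.

#### 5.3.1 Encoding the Instance

The parameters are integers $D,h\ge2$, a prime $q\ge2Dh$, and dimensions $k,k',\kappa_2\ge1$ and $\kappa_1\ge0$. Let $\mathbb F$ be the field with $q$ elements, and put

$$
I=\{0,\dots,h-1\},\qquad I'=\{0,\dots,\lfloor q/(2D)\rfloor-1\},\qquad \Delta=D(h-1),\qquad\kappa=\kappa_1+\kappa_2 .
$$

Cut each vector into $D$ blocks of length $\lceil d/D\rceil$, padding with zeros. We require the dimensions to be large enough to give distinct indices to:

- the vectors of $X$, using points $(i,x)\in I'^{\kappa_1}\times I^k$;
- the vectors of $Y$, using points $z\in I'^{\kappa_2}$;
- the pairs $(j,w)$ with $1\le j\le D$ and $w\in\{0,1\}^{\lceil d/D\rceil}$, using points of $I^{k'}$.

Give each vector of $X$ an independent uniform weight in $\mathbb F$. Let $\varphi_{j,w}(i,x)$ be the indicator that block $j$ of vector $(i,x)$ is orthogonal to $w$, multiplied by that vector's weight if $j=1$. Let $\psi_{j,w}(z)$ be the indicator that block $j$ of vector $z$ equals $w$. Both functions are zero at unused indices. Interpolate them to polynomials of degree less than $h$ in each coordinate of $x$ and less than $|I'|$ in each coordinate of $i$ and $z$. Define

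$$
\Phi_j(i,x,z)=\sum_w\varphi_{j,w}(i,x)\,\psi_{j,w}(z),\qquad
G(i,z)=\sum_{x\in I^k}\prod_{j=1}^D\Phi_j(i,x,z).\tag{5}
$$

The product has degree at most $\Delta$ in each coordinate of $x$. The polynomial $G$ has degree less than $q/2$ in each of its $\kappa$ variables.

At a point of $I'^\kappa$, the value $G(i,z)$ is the total weight of the vectors $(i,x)$ that are orthogonal to vector $z$, or zero if $z$ is unused. So $G$ vanishes on $I'^\kappa$ if there is no orthogonal pair. If there is one, $G$ is nonzero somewhere on $I'^\kappa$ with probability at least $1-1/q$.

For $\lambda\in\mathbb F$, let $\tilde\varphi(i,x,\lambda,\cdot)$ and $\tilde\psi(z,\cdot)$ be the polynomials on $\mathbb F^{k'}$, of degree less than $h$ in each variable, that interpolate $(j,w)\mapsto\lambda^{j-1}\varphi_{j,w}(i,x)$ and $(j,w)\mapsto\psi_{j,w}(z)$. Again they are zero at unused indices. Then

$$
\sum_{j=1}^D\lambda^{j-1}\Phi_j(i,x,z)=\sum_{u\in I^{k'}}\tilde\varphi(i,x,\lambda,u)\,\tilde\psi(z,u).\tag{6}
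$$

The summand has degree at most $2(h-1)\le\Delta$ in each coordinate of $u$.

#### 5.3.2 The Sum-Check MDP

The MDP has two actions, an absorbing sink with no reward, and a start state $s_i$ for each $i\in\mathbb F^{\kappa_1}$. There is a task for each $z\in\mathbb F^{\kappa_2}$.

The agent *names* a field element by spelling it with $\ell_0=\lceil\log q\rceil$ actions. A string that encodes no element leads to the sink. The state records $i$, the position in the protocol, the random challenges so far, a current *claim* $v\in\mathbb F$, and the part of the current message already spelled. Earlier messages are forgotten.

In a *sum-check round*, the agent names the $\Delta+1$ coefficients of a polynomial $f$ of degree at most $\Delta$. If $\sum_{y\in I}f(y)\ne v$, it moves to the sink. Otherwise the transition draws a uniform challenge $y\in\mathbb F$, and the claim becomes $f(y)$.

From $s_i$, the agent passes through five stages.

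1. It names an initial claim $v$.
2. It plays $k$ sum-check rounds. Call the challenges $r\in\mathbb F^k$.
3. It names $v_1,\dots,v_D$. If $\prod_jv_j\ne v$, it moves to the sink. Otherwise a uniform challenge $\lambda$ is drawn, and the claim becomes $\sum_jv_j\lambda^{j-1}$.
4. It plays $k'$ sum-check rounds. Call the challenges $u\in\mathbb F^{k'}$.
5. It names $\sigma\in\mathbb F$. If $\tilde\varphi(i,r,\lambda,u)\,\sigma\ne v$, it moves to the sink. Otherwise it moves to the *check state* $(u,\sigma)$, which records nothing else.

There are two ways to finish.

- In the **sparse version**, check states are absorbing. Task $z$ gives reward 1 in the check states with $\sigma=\tilde\psi(z,u)$, and 0 elsewhere.
- In the **goal version**, the agent goes on from $(u,\sigma)$ to name a point $z'\in\mathbb F^{\kappa_2}$, one element at a time. It moves to an absorbing state labeled $z'$ if $\tilde\psi(z',u)=\sigma$, and to the sink otherwise. Task $z$ is the goal task for the state labeled $z$.

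In both versions the dynamics do not depend on the task. The number of states is

$$
O\big((k+k')\,q^{\kappa_1+k+k'+2}\,(2q)^{\Delta+1}\big),\tag{7}
$$

plus $O(q^{k'+\kappa_2+1})$ in the goal version. We may add unreachable states, and we always take $S\ge q^{\kappa_1+k+k'+1}$. Every path from a start state first reaches a rewarding state, if it does so at all, after the same number $\ell$ of steps, where

$$
\ell=O\big(((k+k')\Delta+\kappa_2)\log q\big).
$$

Put $\theta=(1-\Delta/q)^{k+k'+1}$. Say that an episode *votes for* $v$ if it survives its first $\ell_0$ steps and names $v$ in Stage 1.

**Proposition 4** *Let $H\ge8\ell$ and $\epsilon\le H\theta/10$. Suppose an episode starts at $s_i$ with task $z$, and its first step is not a mistake. Then, given the history, it votes for $G(i,z)$ with probability at least $3/4$.*

**Proof:** Ignore termination for the moment. At each point of the protocol the claim has a *correct value*. In Stage 2 it is the sum defining $G(i,z)$ in Equation 5, with the variables already challenged fixed to their challenges. In Stage 4 it is the corresponding partial sum on the right of Equation 6, with $x=r$.

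The *honest message* in a sum-check round is this partial sum with the next variable left free. In Stage 3 it is $v_j=\Phi_j(i,r,z)$. An honest message passes its check exactly when the claim is correct. Evaluated at the challenge, it gives the next correct value. For Stage 3, this last statement is Equation 6.

An agent that names $G(i,z)$, sends honest messages and names $\sigma=\tilde\psi(z,u)$ therefore reaches a rewarding state surely. In the goal version it finishes by naming $z'=z$.

Now suppose the claim is incorrect at the start of one of the $k+k'+1$ rounds of Stages 2 to 4. Any message that passes the check differs from the honest one. Both are polynomials of degree at most $\Delta$ in the challenge, so the next claim is incorrect with probability at least $1-\Delta/q$. If the claim is incorrect in Stage 5, passing the check forces $\sigma\ne\tilde\psi(z,u)$, and task $z$ can give no reward. After an incorrect initial claim, every policy thus misses the reward with probability at least $\theta$.

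Termination is independent of these events, so $V^*_z(s_i)=\gamma^\ell H$. If the learner votes for $G(i,z)$ with probability $p$, its value is at most

$$
\gamma^{\ell-\ell_0}H\big(p+(\gamma^{\ell_0}-p)(1-\theta)\big)=V^*_z(s_i)-\gamma^{\ell-\ell_0}H\theta\,(\gamma^{\ell_0}-p).
$$

We have $\gamma^\ell\ge1-\ell/H\ge7/8$. Since the step is not a mistake, $\gamma^{\ell_0}-p\le8/70<1/8$. Hence $p\ge3/4$. □

#### 5.3.3 Correcting the Learner's Mistakes

We use the standard decoder for a product of Reed–Solomon codes.

**Proposition 5** *Given a table on $\mathbb F^\kappa$ that differs from $G$ in fewer than $(q/4)^\kappa$ entries, one can compute all values of $G$ in time $\kappa q^\kappa\,\mathrm{poly}(q)$.*

**Proof:** On an axis-parallel line, $G$ is a polynomial of degree less than $q/2$. It can be recovered in time $\mathrm{poly}(q)$ from $q$ values of which fewer than $q/4$ are wrong (Welch & Berlekamp, 1986). For $j=1,\dots,\kappa$ in turn, decode every line in direction $j$, leaving the line unchanged if decoding fails.

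After $j$ passes, call $y\in\mathbb F^{\kappa-j}$ *bad* if some entry whose last $\kappa-j$ coordinates are $y$ is wrong. Suppose $y'\in\mathbb F^{\kappa-j-1}$ is a suffix of fewer than $q/4$ bad points. Then every line in direction $j+1$ with suffix $y'$ is decoded correctly, and $y'$ is not bad after the next pass. Each pass therefore divides the number of bad points by at least $q/4$. After $\kappa$ passes that number is less than 1. □

**Proposition 6** *Let $H\ge8\ell$ and $\epsilon\le H\theta/10$. Suppose that, on the sum-check MDPs, an informed learner has preprocessing time $T_0$, per-step computation $B\ge1$ and sample complexity $M$ with $\delta=1/10$. Then the instance $X,Y$ can be decided with error probability at most $1/3$ in time*

$$
S+q^{\kappa_2+k'}+T_0+HB\,(q^\kappa+4^\kappa M),\tag{8}
$$

*up to a factor polynomial in $q$, $d$ and $\kappa+k+k'$. The learner's guarantee is needed only when the pairs $(i,z)$ that start the episodes are independent and uniform.*

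**Proof:** Tabulate $\tilde\varphi$ and $\tilde\psi$ by interpolating one variable at a time, and write down the transition lists. This accounts for the first two terms of Equation 8. No value of $G$ is needed to do so. Run the learner's preprocessing, and let

$$
\Lambda=\lceil72\ln(100q^\kappa)\rceil+\lceil6M(4/q)^\kappa\rceil .
$$

Simulate $2\Lambda q^\kappa$ episodes, each started from an independent uniform *query* $(i,z)\in\mathbb F^\kappa$. Abort if the number of steps exceeds $40H\Lambda q^\kappa$. By Markov's inequality, this has probability at most $1/20$. For each query, record the most frequent vote among its first $\Lambda$ episodes. Apply Proposition 5 to this table, and answer yes if the result is nonzero somewhere on $I'^\kappa$. The running time is as claimed.

For correctness, view the simulation as the beginning of an infinite run. By the Chernoff and union bounds, every query occurs at least $\Lambda$ times among the first $2\Lambda q^\kappa$ episodes, except with probability $q^\kappa e^{-\Lambda/4}\le1/100$.

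Call an episode *unlucky* if its first step is not a mistake but it does not vote for $G(i,z)$. By Proposition 4, this has conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, every query has fewer than $\Lambda/3$ unlucky episodes among its first $\Lambda$, except with probability $q^\kappa e^{-\Lambda/72}\le1/100$.

Suppose these events hold and the learner makes at most $M$ mistakes. If at most $\Lambda/6$ of a query's episodes begin with a mistake, more than half of its first $\Lambda$ episodes vote correctly. The table therefore has at most $6M/\Lambda<(q/4)^\kappa$ wrong entries, and $G$ is recovered exactly.

The random weights mislead us with probability at most $1/q\le1/11$. The total error probability is at most $1/20+2/100+1/10+1/11<1/3$. □

### 5.4 Lower-Bound Analysis

Assumption OV implies an unbalanced form of itself:

> $(\ast)$ For all $\chi,\nu,\xi>0$ there is a $c$ such that instances with $|X|\le n^\chi$, $|Y|\le n^\nu$ and $d\le c\log n$ cannot be solved in time $O(n^{\chi+\nu-\xi})$.

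Indeed, suppose they can be so solved for every $c$. Given a balanced instance of size $n_0$, set $n=n_0^{1/\max\{\chi,\nu\}}$ and split its two sets into groups of sizes at most $n^\chi$ and $n^\nu$. Solve every pair of groups, repeating $O(\log n_0)$ times to reduce the error. This takes time $O(n_0^{2-\xi/\max\{\chi,\nu\}}\log n_0)$ in every logarithmic dimension, contrary to the assumption.

In the next two propositions, a *hard class for $\nu$* is either of the following classes of problems with two actions and $N\le S^\nu$:

- for $\nu\le1$, those with only goal tasks;
- for any $\nu>0$ and any fixed $\vartheta>0$, those whose rewards are $\{0,1\}$-valued and vanish outside a common set of at most $S^\vartheta$ states.

We use the goal version of the MDP for the first class and the sparse version for the second.

**Proposition 7** *Under Assumption OV, no informed learner has exponents $(\alpha,\beta,\tau)$ on a hard class for $\nu$ if*

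$$
\alpha<1,\qquad\alpha+\beta<1+\nu,\qquad\tau<1+\nu .
$$

**Proof:** Suppose there is such a learner. We contradict $(\ast)$ with $\chi=1$. Let $\eta\in(0,1)$ be a small constant, chosen below independently of $c$. The constants in exponents written $O(\eta)$ depend only on $\nu,\alpha,\beta,\tau$ and the learner's polynomial. Multiplicative constants may depend on $c$ and $\eta$.

Given $c$, let $D=\max\{2,\lceil c/\eta\rceil\}$, so that there are $O(n^\eta)$ pairs $(j,w)$. Choose a constant prime $q$ so large that $h=\lfloor q/(2D)\rfloor$ satisfies

$$
q\le h^{1+\eta},\qquad 4\le h^\eta .
$$

Then $I=I'$. Take $\kappa_1=0$, and take $k,k',\kappa_2$ as small as the indexing allows. We obtain

$$
q^k=O(n^{1+\eta}),\qquad q^{\kappa}=O(n^{\nu(1+\eta)}),\qquad q^{k'}=O(n^{2\eta}),\qquad4^\kappa=O(n^{\nu\eta}).
$$

Also $\Delta$ is constant and $\ell=O(\log n)$. Since $\Delta<q/2$, we have $\theta\ge2^{-(k+k'+1)}=\Omega(n^{-\eta})$. Set $H=8\ell$ and $\epsilon=H2^{-(k+k'+1)}/10$.

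By Equation 7, we can take $S=n^{1+O(\eta)}$ with $S\ge n$ and $N=q^\kappa\le S^\nu$. When $\nu\le1$, this also accommodates the extra states of the goal version. There are $O(n^{2\eta})$ check states, which is at most $S^\vartheta$ for large $n$ if $3\eta\le\vartheta$. So the MDP lies in the class.

The learner's polynomial factor is $n^{O(\eta)}$. Proposition 6 therefore decides the instance in time

$$
n^{\max\{1,\ \nu,\ \tau,\ \alpha+\nu,\ \alpha+\beta\}+O(\eta)} .
$$

The maximum is strictly less than $1+\nu$. For small enough $\eta$, the time is $O(n^{1+\nu-\xi})$ with $\xi>0$ independent of $c$. This contradicts $(\ast)$. □

This proof uses a field of constant size. As a result, a false claim is caught only with probability $\theta\ge n^{-O(\eta)}$, but the state space stays nearly linear. A learner with polynomial dependence on $1/\epsilon$ must still notice the difference. The same proof works with $\epsilon=1$ and $H=\max\{8\ell,\,10\cdot2^{k+k'+1}\}$.

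A larger field shows that the obstacle remains when the horizon is short and the accuracy is a constant fraction of the whole range of values.

**Proposition 8** *Restrict a hard class for $\nu$ to $H=\lceil\log^2S\rceil$ and $\epsilon=H/20$. Under Assumption OV, no informed learner has exponents $(\alpha,\beta,\tau)$ on the restricted class if*

$$
\alpha<\min\{1/2,\nu\},\qquad2\alpha+\beta<1+\nu,\qquad\alpha+\tau<1+\nu .
$$

**Proof:** Choose $\mu$ with $\alpha<\mu<\min\{1/2,\nu\}$, close enough to $\alpha$ that $\alpha+\beta$ and $\tau$ are both less than $1+\nu-\mu$. We contradict $(\ast)$ with $\chi=1-\mu$.

Take $\eta$ and $D$ as before. Let $h=\lceil\log n/(\log\log n)^2\rceil$, and let $q$ be a prime between $\log^2n$ and $2\log^2n$. For large $n$, we have $q\ge2Dh$. Choose the smallest dimensions such that

$$
h^k\ge n^\mu,\qquad|I'|^{\kappa_1}\ge n^{1-2\mu},\qquad|I'|^{\kappa_2}\ge n^\nu,
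$$

and such that $I^{k'}$ indexes the pairs $(j,w)$. All four dimensions are $O(\log n/\log\log n)$. Since $\log q/\log h\to2$ and $\log q/\log|I'|\to1$,

$$
q^k=n^{2\mu+o(1)},\qquad q^{\kappa_1}=n^{1-2\mu+o(1)},\qquad q^{\kappa_2}=n^{\nu+o(1)},\qquad q^{k'}\le n^{2\eta+o(1)} .
$$

Both $(2q)^{\Delta+1}$ and $4^\kappa$ are $n^{o(1)}$. So we can again take $S=n^{1+O(\eta)}$ with $S\ge n$, and the MDP lies in the class.

Moreover, $\Delta(k+k'+1)=o(q)$ and $\ell=o(\log^2n)$. For large $n$, it follows that $\theta\ge1/2$ and $H\ge8\ell$, so Proposition 6 applies with $\epsilon=H/20$. It gives running time

$$
n^{\max\{1,\ \nu,\ \tau,\ \alpha+1-2\mu+\nu,\ \alpha+\beta\}+O(\eta)} .
$$

Every entry of the maximum is less than $1-\mu+\nu$. A small enough $\eta$, independent of $c$, contradicts $(\ast)$. □

### 5.5 The Tradeoff

**Proof of Theorem 1:** For $\alpha<1$, Proposition 3 with $b=\lceil S^\alpha\rceil$ gives $\beta=\max\{1,1+\nu-\alpha\}$. For $\alpha\ge1$, take $b=\lfloor Z\rfloor+1$. The second term of Proposition 3 then vanishes, and $\beta=1$.

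Every learner is also an informed learner with $\tau=0$. So Proposition 7 gives $\beta\ge1+\nu-\alpha$ whenever $\alpha<1$, and it does so with goal tasks if $\nu\le1$.

It remains to recall why $\beta\ge1$. Let $\gamma=1/2$ and $\epsilon=1/4$. Take an absorbing goal, an absorbing sink and $S-2$ start states. At each start state, an independent fair coin decides which of two actions leads to the goal, and the other leads to the sink. Begin one episode at each start state. Given the past, with probability at least $1/2$ over that state's coin, the learner gives the right action probability at most $1/2$. Its value is then at most $1/2$ while the optimal value is 1, so the step is a mistake. Hence, for some setting of the coins, the learner makes at least $S/3$ mistakes with probability tending to 1. □

**Corollary 1** *Suppose Assumption OV holds, and fix $\vartheta>0$. Consider problems with any number of tasks, whose rewards vanish outside a common set of at most $S^\vartheta$ states. For no $\alpha<1$ and no finite $\beta,\tau$ does an informed learner have exponents $(\alpha,\beta,\tau)$ on these problems.*

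**Proof:** Apply Proposition 7 with $\nu=\beta+\tau+1$. □

#### 5.5.1 Remarks on the Tradeoff

The case $\alpha=0$ is that of fully incremental learners. There Proposition 8 already gives the tight exponent $1+\nu$, at polylogarithmic horizon and constant relative accuracy. Some growth of $H$ or $1/\epsilon$ is needed in any such bound for informed learners with two actions. If both are constant, sparse sampling (Kearns et al., 2002) acts near-optimally using a number of simulated transitions per step that is independent of $S$.

For $\nu>1$, the curve in Theorem 1 is discontinuous. As $\alpha$ rises to 1, the optimal exponent falls only to $\nu$, and at $\alpha=1$ it drops to 1. A learner that cannot finish planning within one step pays for most new tasks that it meets, whereas one that can finish pays for none.

The rewards in Corollary 1 are linear in $S^\vartheta$ known features. This is the setting of successor features (Barreto et al., 2017) and of zero-shot reinforcement learning (Touati et al., 2022), which aim to replace decision-time planning by a representation computed in advance. The corollary shows that no representation built in polynomial time and evaluated in time $S^{1-\Omega(1)}$ can guarantee near-optimal behavior in every tabular MDP.

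## 6 Conclusion

Under a standard complexity hypothesis, we have determined how the experience needed for $N$ tasks depends on the computation allowed per step. The model can be learned once, incrementally, for all of the tasks. Planning still costs about $S$ operations per task in the worst case, and the learner pays in experience for whatever part of that work it cannot do in time.

The result is tight in the exponents of $S$ and $N$ only. We have not optimized the dependence on $H$ and $\epsilon$, and we do not know whether the factor $A$ in the planning term is necessary for goal tasks. At polylogarithmic horizon and constant relative accuracy, a gap remains between the lower bound $NS/B^2$ of Proposition 8 and the upper bound $NS/B$. Budgeted-RTDP may also store $NSA$ action values, and the least memory with which the tradeoff can be attained is open.
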